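# Nearly Optimal Models of Functions with Bounded and Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free optimization methods build local models from inexact function values. A theorem of Kannan and Wild bounds the error of such a model by using $n+1$ of the $m$ sample points. How small can the error be made when all the points are used? We answer this question for functions with a Lipschitz gradient when each evaluation error is an arbitrary bounded number plus an independent uniform error. Either part may be absent, and the Lipschitz constant and both noise levels are assumed known. For every fixed, affinely spanning sample set, we determine the best worst-case root-mean-square errors in value and gradient within a factor $O(\sqrt{\log m})$, uniformly in the dimension. Our bounds never exceed the worst-case values of the Kannan–Wild bounds. On sets with equal leverages, the uniform noise level enters them multiplied by at most $6(n+1)/m$.

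## 1 Introduction and Motivation

Model-based derivative-free methods [5] replace a smooth function $f_s$ by a quadratic $q$ with Hessian $H$, fitted to values $f_1,\dots,f_m$ observed on $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb R^n$. For noisy values, Kannan and Wild [11] propose solving

$$\min_q\left\{\tfrac12\|H\|_F^2:\ |q(x_i)-f_i|\le\epsilon,\ i=1,\dots,m\right\}.\tag{1}$$

Their approximation result [11, Theorem 2.2] concerns the errors $e^q=q-f_s$ and $e^g=\nabla q-\nabla f_s$. Let $\mathcal X$ lie in a ball $\mathcal B_0$ of radius $\Delta$ centered at a sample point $x_{i_0}$, and let $\nabla f_s$ be $\gamma$-Lipschitz there. Suppose that $Y=\Delta^{-1}[x_{i_1}-x_{i_0},\dots,x_{i_n}-x_{i_0}]$ is nonsingular, and put $\epsilon^f=\epsilon+\max_k|f_{i_k}-f_s(x_{i_k})|$. Then every $q$ feasible for (1) satisfies, on $\mathcal B_0$,

$$|e^q(x)|\le\Delta^2(\gamma+\|H\|_F)\frac{5\sqrt n\|Y^{-1}\|+1}{2}+\epsilon^f\left(2\sqrt n\|Y^{-1}\|+1\right),\tag{2}$$

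$$\|e^g(x)\|\le\sqrt n\|Y^{-1}\|\left(\frac52\Delta(\gamma+\|H\|_F)+\frac{2\epsilon^f}{\Delta}\right).\tag{3}$$

These bounds use only $n+1$ points, and they charge all noise at its worst-case level. Later analyses of interpolation with bounded errors [1, 2, 3] also carry the full noise level. Random errors can be reduced by regression or by robust averaging of repeated evaluations [16], at the usual square-root rate.

Faster rates are known for uniform errors, the standard model of rounding, when the underlying function is exactly linear. Rangan and Goyal [18] and Powell and Whitehouse [17] obtain errors of order essentially $1/m$ for independent random sample points. Yi and Neykov [21] bound all feasible fits for random designs, and they find the Chebyshev fit nearly optimal for some designs and suboptimal for others. Li et al. [15] allow dependent random designs under a small-ball condition. These results do not identify the best accuracy on a given scattered set. For Gaussian or purely adversarial noise, that question is addressed by the theory of Donoho [7] and of Juditsky and Nemirovski [10], in which linear methods are nearly optimal. For uniform noise, linear methods can be far from optimal.

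We replace (2) and (3) by bounds that are optimal on every affinely spanning sample set, within a factor $O(\sqrt{\log m})$, for any combination of bounded and uniform noise. The main finding is that a uniform error on $[-\nu,\nu]$ acts like an error of variance about $\nu\sigma_i$, where $\sigma_i$ is the accuracy with which the data determine the $i$th value. Our bounds hold for a particular model. Section 5 shows that they cannot hold for all solutions of (1).

Section 2 states the main theorem, and Section 3 compares it with (2) and (3). Section 4 gives the algorithm behind the upper bounds. Section 5 works through an example, and Section 6 collects the conclusions.

## 2 Preliminaries

We work in the following setting, which for $\nu=0$ is the deterministic noise model of [11].

**Assumption 2.1.** *The points $x_1,\dots,x_m$ are fixed, lie in $\mathcal B_0=\{x:\|x-x_0\|\le\Delta\}$, and affinely span $\mathbb R^n$. They may repeat and need not include $x_0$. The gradient $\nabla f_s$ is $\gamma$-Lipschitz on $\mathcal B_0$, and*

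$$f_i=f_s(x_i)+b_i+\xi_i.$$

*Here the $b_i$ are arbitrary nonrandom numbers with $|b_i|\le\delta$, and the $\xi_i$ are independent and uniform on $[-\nu,\nu]$. The constants $\gamma,\delta,\nu\ge0$ are known.*

Unmarked norms are Euclidean or spectral, $\mathbf e_i$ is a coordinate vector, and $\operatorname{rms}(V)=(\mathbb E\|V\|^2)^{1/2}$. A *method* is any measurable, possibly randomized, function of $f=(f_1,\dots,f_m)$.

Let $\beta=(f_s(x_0),\nabla f_s(x_0))$, and let $\Phi$ have rows $\phi_i^T=[1,(x_i-x_0)^T]$. Subtract from $f_s$ its first-order Taylor polynomial at $x_0$, and let $\alpha_i$ and $g_i$ be the value and gradient of the difference at $x_i$. Then

$$f=\Phi\beta+r+\xi,\qquad r_i=\alpha_i+b_i.\tag{4}$$

With $\alpha_0=0$ and $g_0=0$, we have, for $0\le i,j\le m$ and $1\le k\le m$,

$$|\alpha_j-\alpha_i-g_i^T(x_j-x_i)|\le\tfrac\gamma2\|x_j-x_i\|^2,\qquad\|g_j-g_i\|\le\gamma\|x_j-x_i\|,\qquad|b_k|\le\delta.\tag{5}$$

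Let $\mathcal R$ be the compact set of vectors $r$ arising from solutions $\omega=(\alpha_i,g_i,b_i)_{i=1}^m$ of (5). Let $\mathcal S$ consist of the matrices $X=\mathbb E\,rr^T$ arising from random $\omega$ that satisfy (5) with each left-hand side replaced by its root mean square. Every $X\in\mathcal S$ satisfies

$$\sqrt{X_{ii}}\le\delta+\tfrac\gamma2\|x_i-x_0\|^2\le s:=\delta+\tfrac\gamma2\Delta^2.\tag{6}$$

For $X\succeq0$ and $\nu>0$, define the *effective variances* $U(X)=\operatorname{diag}(u_1,\dots,u_m)$ as the positive solution of

$$u_i=\min\{\nu^2,6\nu\sigma_i\},\qquad\sigma_i^2=\min_{\Phi^T\lambda=\phi_i}\left\{(\lambda-\mathbf e_i)^TX(\lambda-\mathbf e_i)+\lambda^TU\lambda\right\}.\tag{7}$$

For $\nu=0$, put $U(X)=0$. Given a matrix $D$ with $n+1$ columns, define

$$\rho_D^2=\sup_{X\in\mathcal S}\ \min_{W\Phi=D}\ \operatorname{tr}\left(W(X+U(X))W^T\right).\tag{8}$$

We write $\rho_0$ when $D\beta=f_s(x_0)$ and $\rho_1$ when $D\beta=\nabla f_s(x_0)$.

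To see that (7) has a unique positive solution, factor $X=RR^T$ and set

$$\psi_i=(\phi_i,R^T\mathbf e_i),\qquad Q=\operatorname{diag}(0,I),\qquad A=Q+\sum_i\psi_i\psi_i^T/u_i.\tag{9}$$

For a matrix $G$ of full column rank, $a^T(G^TG)^{-1}a=\min\{\|v\|^2:G^Tv=a\}$. Applying this identity to $A$ and $a=(a_1,a_2)$ gives

$$a^TA^{-1}a=\min_{\Phi^T\lambda=a_1}\left\{\|R^T\lambda-a_2\|^2+\lambda^TU\lambda\right\}.\tag{10}$$

Hence $\sigma_i^2=\psi_i^TA^{-1}\psi_i$, and the minimum in (8) equals $\operatorname{tr}([D\ 0]A^{-1}[D\ 0]^T)$.

More generally, take any $Q\succeq0$ and nonzero $\psi_1,\dots,\psi_m\in\mathbb R^d$. Call an index set $S$ *admissible* if $Q+\sum_{i\in S}\psi_i\psi_i^T\succ0$. For $A\succ0$, put

$$\sigma_i(A)=(\psi_i^TA^{-1}\psi_i)^{1/2},\qquad u_i(A)=\min\{\nu^2,6\nu\sigma_i(A)\},\qquad\mathcal T_S(A)=Q+\sum_{i\in S}\frac{\psi_i\psi_i^T}{u_i(A)}.$$

Positive solutions of (7) correspond to fixed points of $\mathcal T_{\{1,\dots,m\}}$. The next proof is the contraction argument that Cohen and Peng [4] use for Lewis weights.

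**Proposition 2.2.** *If $\nu>0$ and $S$ is admissible, then $\mathcal T_S$ has a unique positive definite fixed point $A_S$. If $A\succ0$ and $\mathcal T_S(A)\succeq A$, then $A_S\succeq A$. The same holds with both of the last two inequalities reversed.*

*Proof.* The map $\mathcal T_S$ preserves the semidefinite order, and

$$\mathcal T_S(tA)\succeq\sqrt t\,\mathcal T_S(A)\qquad(0<t\le1).\tag{11}$$

It therefore contracts by a factor $1/2$ the complete metric $\min\{a\ge0:e^{-a}A\preceq A'\preceq e^aA\}$ on positive definite matrices. Its iterates thus converge to a unique fixed point. Under either comparison hypothesis, the iterates starting at $A$ are monotone. □

Let $\mathcal E_D$ be the infimum, over all methods $\hat T$, of the supremum of $\operatorname{rms}(\hat T-D\beta)$ over all $f_s$ and $b$ allowed by Assumption 2.1. The proof of our main result is given in the appendix.

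**Theorem 2.3.** *There is an absolute constant $c_0>0$ such that, under Assumption 2.1, the following hold.*

1. *For every $D$,*
$$\frac{c_0\,\rho_D}{\sqrt{\log 2m}}\le\mathcal E_D\le\rho_D.\tag{12}$$

2. *For every $\eta>0$, some method returns $\hat c$ and $\hat g$ with the following property. For any symmetric $H$ with $\|H\|\le\Gamma$, possibly depending on the data, the model $q(x)=\hat c+\hat g^T(x-x_0)+\frac12(x-x_0)^TH(x-x_0)$ satisfies*
$$\operatorname{rms}\Big(\max_{\mathcal B_0}|e^q|\Big)\le\rho_0+\Delta\rho_1+\tfrac12(\gamma+\Gamma)\Delta^2+\eta,\tag{13}$$
$$\operatorname{rms}\Big(\max_{\mathcal B_0}\|e^g\|\Big)\le\rho_1+(\gamma+\Gamma)\Delta+\eta.\tag{14}$$

3. *For every method that returns a quadratic, the worst-case values of the left-hand sides of (13) and (14) are at least $c_0/\sqrt{\log2m}$ times the respective right-hand sides with $\Gamma=\eta=0$.*

For $\nu=0$, the theorem combines the semidefinite relaxation technique of [10] with the extension theorem of Wells [20]. The new ingredients, Theorem 4.3 and Lemma A.1, treat $\nu>0$.

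## 3 Properties

We first note that (8) is a convex optimization problem. The set $\mathcal S$ is a linear image of a set defined by linear matrix inequalities. The minima in (7) and (8) are concave in $(X,U)$ and nondecreasing in $U$. Iterating (7) from $U=\nu^2I$ therefore shows that each $u_i$, and then the objective in (8), is concave in $X$.

The next proposition compares Theorem 2.3 with the result of [11].

**Proposition 3.1.** *Let Assumption 2.1 hold with $x_0=x_{i_0}$, let $Y$ be as in Section 1, and put $\bar\epsilon=\delta+\nu$. Then*

$$\rho_0\le\bar\epsilon,\qquad\rho_1\le\bar\rho:=\sqrt n\|Y^{-1}\|\left(\frac{\gamma\Delta}2+\frac{2\bar\epsilon}\Delta\right).$$

*Consequently, the right-hand sides of (13) and (14) with $\eta=0$ are at most those of (2) and (3) with $\epsilon^f=\bar\epsilon$ and $\Gamma$ in place of $\|H\|_F$. The method in Theorem 2.3(2) can also be chosen so that (2) and (3) hold for every outcome of the noise, with $\epsilon^f=2\bar\epsilon$.*

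*Proof.* In (8), take $Wf=f_{i_0}$ for the value and $Wf=\Delta^{-1}Y^{-T}(f_{i_k}-f_{i_0})_{k=1}^n$ for the gradient. The objective is $\mathbb E\|Wv\|^2$ for a random vector $v$ with second moment matrix $X+U$. By (6) and $u_i\le\nu^2$,

$$\operatorname{rms}(v_{i_0})\le\bar\epsilon,\qquad\operatorname{rms}(v_{i_k}-v_{i_0})\le\tfrac12\gamma\Delta^2+2\bar\epsilon.$$

This proves the two bounds. The comparison follows because $\|Y^{-1}\|\ge1$.

The same two linear estimates are always within $\bar\epsilon$ of $f_s(x_0)$ and within $\bar\rho$ of $\nabla f_s(x_0)$, respectively. Project $\hat c$ and $\hat g$ onto the balls with these centers and radii. Their errors do not increase, and they are now at most $2\bar\epsilon$ and $2\bar\rho$. Taylor's theorem then gives (2) and (3). □

The gain from using all the points can be expressed through least-squares quantities. For $D\ne0$, let $W=D\Phi^\dagger$ and define

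$$\kappa=\sqrt m\,\|W\|,\qquad h=\max_i(\Phi\Phi^\dagger)_{ii},\qquad\tau=\max_i\frac{\|W\mathbf e_i\|^2}{\|W\|^2}.$$

For the gradient, $\kappa$ plays the role of $\sqrt n\|Y^{-1}\|/\Delta$. The number $h$ is the largest leverage, which is $(n+1)/m$ when all leverages are equal.

**Proposition 3.2.** *Under Assumption 2.1, $\tau\le h$ and*

$$\rho_D\le\kappa\left(s^2+6\tau\nu(s+6h\nu)\right)^{1/2}\le\kappa\,(s+6h\nu).\tag{15}$$

*Proof.* Let $P=\Phi\Phi^\dagger$. Since $W\mathbf e_i=WP\mathbf e_i$ and $\|P\mathbf e_i\|^2=P_{ii}$, we have $\tau\le h$. Fix $X\in\mathcal S$, and let $\bar\sigma$ be the average of the $\sigma_i$. Taking $\lambda=P\mathbf e_i$ in (7) gives

$$m\bar\sigma^2\le\sum_i\sigma_i^2\le\operatorname{tr}((I-P)X)+\operatorname{tr}(PU)\le ms^2+6h\nu m\bar\sigma.$$

Thus $\bar\sigma\le s+6h\nu$. The result follows from

$$\operatorname{tr}(W(X+U)W^T)\le\|W\|^2(\operatorname{tr}X+\tau\operatorname{tr}U)\le\kappa^2(s^2+6\tau\nu\bar\sigma).\qquad\square$$

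## 4 Algorithms: Prediction and Rounding

Throughout this section $\nu>0$, and $[t]_\nu$ denotes $t$ rounded to the nearest multiple of $2\nu$. We use a classical property of dithered quantizers; see [9].

**Lemma 4.1.** *If $\xi$ is uniform on $[-\nu,\nu]$ and $t\in\mathbb R$, then $[t+\xi]_\nu$ has mean $t$ and variance at most $2\nu|t|$.*

*Proof.* Write $t=2\nu(k+a)$ with $k\in\mathbb Z$ and $0\le a<1$. The rounded value is $2\nu(k+1)$ with probability $a$ and $2\nu k$ otherwise. Its mean is $t$, and its variance is $4\nu^2a(1-a)\le4\nu^2|k+a|$. □

Thus, rounding an observation to a grid centered at an independent prediction introduces no bias, however poor the prediction is. If the prediction is good, the variance falls far below $\nu^2$.

Algorithm 1 applies this observation recursively to estimate $z\in\mathbb R^d$ from $f_i=\psi_i^Tz+\xi_i$, with $Q$ and $\psi_i$ as in Proposition 2.2. Like the recursion of Rangan and Goyal [18], it updates only when a prediction is inconsistent with an observation. It chooses the order of the points by backward deletion, as in reverse iterative volume sampling [6].

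---

**Algorithm 1** Estimate$(S)$, for an admissible set $S$

1. Compute $A_S$, $u_i=u_i(A_S)$, and $\mathcal L=\{i\in S:u_i<\nu^2\}$.
2. If $\mathcal L=\emptyset$, return $\hat z=\nu^{-2}A_S^{-1}\sum_{i\in S}\psi_if_i$.
3. Draw $i$ uniformly from $\mathcal L$, and set $\hat z'=\text{Estimate}(S\setminus\{i\})$.
4. Set $\tilde u_i=\frac{12}{35}u_i$ and $B_i=A_{S\setminus\{i\}}+\psi_i\psi_i^T/\tilde u_i$.
5. Return $\hat z=\hat z'+\tilde u_i^{-1}B_i^{-1}\psi_i\,[f_i-\psi_i^T\hat z']_\nu$.

---

### 4.1 Deleting a point

Deleting a point raises the effective variances of the others. The next lemma shows that restoring it with the smaller variance $\tilde u_i$ compensates for this loss on average.

**Lemma 4.2.** *Let $S$ be admissible, $\mathcal L\neq\emptyset$, and $\theta=35/36$. For each $i\in\mathcal L$, the set $S\setminus\{i\}$ is admissible and $\theta^2A_S\preceq A_{S\setminus\{i\}}\preceq A_S$. Moreover,*

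$$\frac1{|\mathcal L|}\sum_{i\in\mathcal L}B_i^{-1}\preceq A_S^{-1}.$$

*Proof.* After a linear change of variables, $A_S=I$. Write $A_i=A_{S\setminus\{i\}}$, $P_j=\psi_j\psi_j^T/u_j$, and $v_j=\psi_j/\|\psi_j\|$.

For $i\in\mathcal L$ we have $u_i=6\nu\|\psi_i\|<\nu^2$, and hence $\|P_i\|<1/36$. Therefore

$$\theta I\preceq\mathcal T_{S\setminus\{i\}}(I)=I-P_i\preceq I,$$

which proves admissibility. By (11), $\mathcal T_{S\setminus\{i\}}(\theta^2I)\succeq\theta^2I$. Proposition 2.2 now gives $\theta^2I\preceq A_i\preceq I$.

Set $E_i=I-A_i$. Then $0\preceq E_i\preceq\frac1{18}I$, so $A_i^{-1}\preceq I+\frac{18}{17}E_i$. For $j\notin\mathcal L$ we have $u_j(A_i)=u_j=\nu^2$. Subtracting the two fixed-point equations thus yields

$$E_i=P_i+\sum_{j\in\mathcal L\setminus\{i\}}\eta_{ij}P_j,\qquad\eta_{ij}=1-\frac{u_j}{u_j(A_i)}.$$

For $j\in\mathcal L$,

$$\eta_{ij}\le1-\frac{\sigma_j(I)}{\sigma_j(A_i)}\le1-\left(1+\tfrac{18}{17}v_j^TE_iv_j\right)^{-1/2}\le\tfrac9{17}v_j^TE_iv_j.$$

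Let $E=\sum_{i\in\mathcal L}E_i$ and $P=\sum_{i\in\mathcal L}P_i\preceq I$. Summing over $i$ gives $E\preceq(1+\frac9{17}\|E\|)P$. It follows that $\|E\|\le17/8$, and then that

$$E\preceq\tfrac{17}8P.\tag{16}$$

Finally, $B_i=I-E_i+\frac{35}{12}P_i$. By operator convexity of the inverse,

$$B_i^{-1}\preceq\tfrac12(I-2E_i)^{-1}+\tfrac12\left(I+\tfrac{35}6P_i\right)^{-1}\preceq I+\tfrac98E_i-\tfrac52P_i.$$

The last step uses $\|E_i\|\le1/18$, $\|P_i\|\le1/36$, and $\frac{35}{12}/(1+\frac{35}{216})>\frac52$. Sum over $i$ and apply (16), noting that $\frac98\cdot\frac{17}8<\frac52$. □

### 4.2 Error of the recursion

**Theorem 4.3.** *Let $z$ be a fixed or random vector, independent of $\xi$, with $\mathbb E[Qzz^TQ]\preceq Q$. For every admissible $S$, the output of Algorithm 1 satisfies*

$$\mathbb E(\hat z-z)(\hat z-z)^T\preceq A_S^{-1}.$$

*Proof.* We use induction on $|S|$. If $\mathcal L=\emptyset$, then

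$$A_S(\hat z-z)=\nu^{-2}\sum_{i\in S}\psi_i\xi_i-Qz.$$

The second moment matrix of the right-hand side is at most $\nu^{-2}\sum_{i\in S}\psi_i\psi_i^T+Q=A_S$, as required.

Otherwise, condition on the index $i$ drawn in Step 3, and write $A_i=A_{S\setminus\{i\}}$. The error $e'=\hat z'-z$ is independent of $\xi_i$, and $\mathbb E\,e'e'^T\preceq A_i^{-1}$ by induction. Write

$$[f_i-\psi_i^T\hat z']_\nu=-\psi_i^Te'+\zeta.$$

Lemmas 4.1 and 4.2 give $\mathbb E[\zeta\mid e']=0$ and

$$\mathbb E\zeta^2\le2\nu\,\mathbb E|\psi_i^Te'|\le2\nu\sigma_i(A_i)\le2\nu\sigma_i(A_S)/\theta=\tilde u_i.$$

Step 5 gives $B_i(\hat z-z)=A_ie'+\psi_i\zeta/\tilde u_i$. The two terms are uncorrelated, so the second moment matrix of their sum is at most $A_i+\psi_i\psi_i^T/\tilde u_i=B_i$. That of $\hat z-z$ is therefore at most $B_i^{-1}$. Averaging over $i$ and applying Lemma 4.2 completes the induction. □

### 4.3 Affine functions and Lipschitz Hessians

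For affine $f_s$, the answer takes a simpler form. The $\ell_1$ Lewis weights of $\Phi$ are the unique numbers $w_i\in(0,1]$ with $w_i^2=\phi_i^T\Lambda\phi_i$, where $\Lambda=(\sum_j\phi_j\phi_j^T/w_j)^{-1}$; see [4, 14].

**Corollary 4.4.** *Let Assumption 2.1 hold with $\gamma=\delta=0$. Algorithm 1, with $Q=0$ and $\psi_i=\phi_i$, satisfies*

$$\mathbb E(\hat\beta-\beta)(\hat\beta-\beta)^T\preceq36\nu^2\Lambda.$$

*Conversely, there is an absolute constant $c>0$ such that $\mathcal E_D^2\ge c\,\nu^2\operatorname{tr}(D\Lambda D^T)/\log(2n+2)$ for every $D$.*

*Proof.* Let $S=\{1,\dots,m\}$ and $A=(\nu^2\Lambda)^{-1}$. Then $u_i(A)\ge\nu^2w_i$ and $u_i(A/36)\le36\nu^2w_i$. Proposition 2.2 gives $A/36\preceq A_S\preceq A$. Apply Theorem 4.3 for the upper bound. For the lower bound, apply Lemma A.1 with $L=1$ to each row of $D$. □

The upper bounds also extend to second-order models.

**Corollary 4.5.** *In Assumption 2.1, suppose instead that $\nabla^2f_s$ is $\gamma_2$-Lipschitz, with $\gamma_2$ known. Let $\Phi$ be a quadratic basis evaluated on $\mathcal X$, and assume that it has full column rank. Let $\beta$ hold the coefficients of the second-order Taylor polynomial at $x_0$. Then, with $\kappa$ and $h$ computed from this $\Phi$,*

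$$\mathcal E_D\le\kappa\left(\delta+\tfrac16\gamma_2\Delta^3+6h\nu\right).$$

*Proof.* Equation (4) holds with $r\in\mathcal R=[-s,s]^m$, where now $s=\delta+\gamma_2\Delta^3/6$. Section A.1 and the proof of Proposition 3.2 apply unchanged with $\mathcal S=\{X\succeq0:X_{ii}\le s^2\text{ for all }i\}$. □

## 5 An Example

Let $(a_{ij})$ be an $m\times n$ sign matrix whose columns are orthogonal and sum to zero. For $0<t\le1$, take

$$x_i=x_0+\frac\Delta{\sqrt n}(t\,a_{i1},a_{i2},\dots,a_{in}).$$

Small $t$ makes the set thin in one direction. Put $k=1+(n-1)t^2$. For the gradient, direct calculation gives

$$\kappa=\frac{\sqrt n}{t\Delta},\qquad h=w_i=\frac{n+1}m,\qquad\tau=\frac km.$$

Table 1 compares the gradient errors when $\gamma=\delta=0$. Its first row holds because the first row of any $n\times n$ matrix of displacements has norm at most $2t\Delta$. Its second row follows from the Gauss–Markov theorem, and the last two follow from Corollary 4.4.

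Table 1: The bound (3) and three worst-case root-mean-square gradient errors.

| Bound or method | Size |
|---|---|
| Right-hand side of (3), for any $n+1$ points | at least $\kappa\epsilon^f$ |
| Best method linear in $f$ | $\kappa\nu\sqrt{k/(3m)}$ |
| Algorithm 1 | at most $6\kappa\nu\sqrt{k(n+1)}/m$ |
| Any method | at least $\kappa\nu\sqrt{c\,k(n+1)}\big/\big(m\sqrt{\log(2n+2)}\big)$ |

Solving (1) does not guarantee the accuracy of Algorithm 1. Suppose that $(a_{ij})$ comes from a Hadamard matrix of order $n+1$, with each row repeated $N$ times, and let $\epsilon=\nu$. At each distinct point choose the largest feasible value if $a_{i1}=1$ and the smallest if $a_{i1}=-1$. The affine interpolant of these values solves (1).

Its error at $x_i$ has mean $2\nu a_{i1}/(N+1)$. The first component of its gradient error therefore has mean $2\kappa\nu/(N+1)\ge\kappa\nu(n+1)/m$. For $t\le n^{-1/2}$, this exceeds the third row of Table 1 by a factor of order $\sqrt n$.

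## 6 Concluding Remarks

We have studied the two errors bounded by Kannan and Wild, for the same class of functions, with noise that may have both a bounded and a uniform part. Under Assumption 2.1, the results are as follows.

- **Upper bounds.** The bounds (13) and (14) use every sample point and improve on the worst-case values of (2) and (3). In the explicit estimate (15), the uniform noise level is multiplied by $6h$.
- **Optimality.** On no sample set can any quadratic model improve these bounds, taken with $\Gamma=0$, by more than a factor $O(\sqrt{\log m})$.
- **Algorithm.** For affine functions with uniform noise, a single run of Algorithm 1 is optimal within $O(\sqrt{\log(2n)})$ for all linear functions of the coefficients at once.

The analysis requires the sample points to be fixed in advance and the random errors to be exactly uniform with known width. For general $f_s$, the model is a finite average of runs of Algorithm 1 whose existence we prove by separation, and we make no claim about the cost of finding it. We leave open both the logarithmic gap and a lower bound for Corollary 4.5.

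## A Appendix

### A.1 Proof of the upper bound in (12)

For each $X\in\mathcal S$ we define a method $\hat T_X$. If $\nu=0$, let $\hat T_X=Wf$, where $W$ attains the minimum in (8). If $\nu>0$, run Algorithm 1 on all the points, using (9) with $R=X^{1/2}$, and let $\hat T_X=[D\ 0]\hat z$.

Adding $\Phi\beta'$ to the data adds $D\beta'$ to $\hat T_X$. The mean squared error under (4) is therefore a function $F_X(r)$ of $r$ alone. This function is continuous. For $\nu=0$ it equals $\|Wr\|^2$, and for $\nu>0$ it is the average of a locally bounded measurable function over the cube $r+[-\nu,\nu]^m$.

Let $\mu$ be a probability measure on $\mathcal R$, and put $X=\int rr^Td\mu\in\mathcal S$. We claim that

$$\int F_X\,d\mu\le\rho_D^2.\tag{17}$$

For $\nu=0$ this is immediate. For $\nu>0$, draw $r$ from $\mu$ and put $y=R^\dagger r$. Then $r=Ry$ almost surely and $\mathbb E\,yy^T\preceq I$. Theorem 4.3 applies to $z=(\beta,y)$, and (10) gives (17).

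Now let $\rho'>\rho_D$. Suppose that the convex hull of the functions $F_X$ misses the open convex set $\{F\in C(\mathcal R):\max F<\rho'^2\}$. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ with $\int F_X\,d\mu\ge\rho'^2$ for all $X$, contradicting (17).

Hence some finite convex combination of the $F_X$ is less than $\rho'^2$ on $\mathcal R$. By convexity of the squared norm, the same combination of the methods $\hat T_X$ has worst-case error at most $\rho'$. □

### A.2 A lower bound for Gaussian coefficients

**Lemma A.1.** *In the setting of Proposition 2.2, let $A=A_{\{1,\dots,m\}}$, $k=\min\{m,d\}$, and $L\ge1$. Let $z\sim N(0,(LA)^{-1})$ be independent of $\xi$, and let $f_i=\psi_i^Tz+\xi_i$. There is an absolute constant $c>0$ such that, for every $a\in\mathbb R^d$ and every method $\hat T$,*

$$\mathbb E(\hat T-a^Tz)^2\ge\frac{c\,a^TA^{-1}a}{L+\log2k}.$$

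*Proof.* We may assume that $A=I$ and $\|a\|=1$. Put

$$v_i=\frac{\psi_i}{\|\psi_i\|},\qquad w_i=\frac{\|\psi_i\|}{6\nu},\qquad M=\sum_iw_iv_iv_i^T.$$

Since $u_i\le6\nu\|\psi_i\|$, the fixed-point equation gives $M\preceq I$. In particular, $w_i\le1$ and $\sum_iw_i\le k$.

*Step 1: making the noise smooth by conditioning.* For each $i$, toss a coin with heads probability $(\xi_i+\nu)/(2\nu)$ until at least two heads and two tails have appeared. Let $N_i$ be the number of tosses. The number of heads in $j$ tosses is uniform on $\{0,\dots,j\}$, so $\mathbb P(N_i\ge t)\le4/t$ for all $t>0$.

Given the tosses, the $\xi_i$ are independent. Each is a rescaled beta variable whose parameters satisfy $l,l'\ge3$ and $l+l'=N_i+2$. Its density is continuously differentiable, and its Fisher information for location is

$$J_i=\frac{N_i(N_i+1)}{4\nu^2}\left(\frac1{l-2}+\frac1{l'-2}\right)\le\frac{N_i^2}{\nu^2}.$$

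If $\chi$ is a standard exponential variable, then $1-e^{-\chi}$ is uniform on $(0,1)$ and $(1-e^{-\chi})^{-1}\le1+1/\chi$. Using the tosses and auxiliary randomness, we can therefore construct independent standard exponentials $\chi_i$ with $N_i\le4(1+1/\chi_i)$.

Extend each $t_i=\chi_i/w_i$ to a Poisson process of rate $w_i$ with first point $t_i$. Let $\mathcal N$ be the set of all pairs $(i,t)$ such that $t$ is a point of the $i$th process. We have

$$J_i\|\psi_i\|^2\le36N_i^2w_i^2\le1152\,(w_i+t_i^{-2}).\tag{18}$$

*Step 2: the van Trees inequality* [8]. Let $p$ be a random vector determined by $\mathcal N$, with $\|p\|\le1$. Condition on the tosses and on $\mathcal N$, and let $\pi(z,f)$ be the conditional joint density.

Integration by parts in $z$ shows that $(\hat T-a^Tz)\,p^T\nabla_z\log\pi$ has conditional mean $a^Tp$. The conditional second moment of $p^T\nabla_z\log\pi$ is $L\|p\|^2+\sum_iJ_i(\psi_i^Tp)^2$. By the Cauchy–Schwarz inequality and (18),

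$$(\mathbb E\,a^Tp)^2\le\mathbb E(\hat T-a^Tz)^2\left(L+1152+1152\,\mathbb E\sum_{(i,t)\in\mathcal N}\frac{(v_i^Tp)^2}{t^2}\right).\tag{19}$$

*Step 3: choosing $p$.* We use projections as in the randomized Kaczmarz method [19]. For a bounded interval $\mathcal I$, let $V_{\mathcal I}$ be the product of the matrices $I-v_iv_i^T$ over the pairs $(i,t)\in\mathcal N$ with $t\in\mathcal I$, applied in order of decreasing $t$.

Conditioning on the number of pairs gives $\mathbb E V_{\mathcal I}=e^{-|\mathcal I|M}$. Since $\|V_{\mathcal I}\|\le1$, every fixed vector $v$ satisfies

$$\mathbb E\|(V_{\mathcal I}-I)v\|^2\le2v^T\big(I-e^{-|\mathcal I|M}\big)v\le2|\mathcal I|\,\|v\|^2.\tag{20}$$

Set $p=V_{(1/k,1]}a$ if $\mathcal N$ has no pair with $t\le1/k$, and set $p=0$ otherwise. The first event has probability at least $e^{-1}$ and is independent of $V_{(1/k,1]}$. Hence $\mathbb E\,a^Tp\ge e^{-2}$.

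It remains to bound the sum in (19). Pairs with $t\le1/k$ contribute zero. Pairs with $t>1$ are independent of $p$ and contribute at most $\int_1^\infty t^{-2}dt=1$ in expectation.

For the other pairs we use the Mecke formula [12, Theorem 4.1]. It states that the expectation of a sum over a Poisson process is the integral, against the intensity, of the expected summand with the point inserted. The contribution is thus at most

$$\int_{1/k}^1\frac1{t^2}\sum_iw_i\,\mathbb E\left(v_i^TV(I-v_iv_i^T)a'\right)^2dt,$$

where $V=V_{(1/k,t)}$ and $a'=V_{(t,1]}a$ are independent. Because $v_i^T(I-v_iv_i^T)=0$,

$$v_i^TV(I-v_iv_i^T)a'=v_i^T(V-I)a'-(v_i^Ta')\,v_i^T(V-I)v_i.$$

By (20) and $M\preceq I$, the $w_i$-weighted sum of the second moments of each term on the right is at most $2t$. The integral is therefore at most $\int_{1/k}^18\,dt/t=8\log k$. Substituting into (19) proves the lemma. □

### A.3 Proof of the lower bound in (12)

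Following the approach of [10], we use a Gaussian distribution that satisfies the constraints with high probability. Fix $X\in\mathcal S$, and let $\rho^2$ be the inner minimum in (8). We may assume that $\rho>0$.

Write the constraints (5), of which at most $5m^2$ are nontrivial, as $\|C_j\omega\|\le c_j$, and write $r=G\omega$. By the definition of $\mathcal S$, there is $Z\succeq0$ with $X=GZG^T$ and $\operatorname{tr}(C_jZC_j^T)\le c_j^2$. Put $R=GZ^{1/2}$ and $L=C\log2m$, where $C\ge1$ will be chosen below.

We claim that there is a centered Gaussian vector $(\beta,y)$, independent of $\xi$, such that

- (a) $\mathbb E\,yy^T\preceq I/L$;
- (b) $T=D\beta$ has root mean square $\varsigma=\rho/\sqrt L$;
- (c) every estimate of $T$ from $f=\Phi\beta+Ry+\xi$ has root-mean-square error at least $c_*\varsigma$, where $c_*>0$ is absolute and does not depend on $C$.

If $\nu>0$, take $(\beta,y)\sim N(0,(LA)^{-1})$ with $A$ as in (9). Then (a) follows from $A\succeq Q$, (b) from (10), and (c) from Lemma A.1 applied to each row of $[D\ 0]$.

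If $\nu=0$, let $\Pi$ be the orthogonal projection onto the kernel of $(I-\Phi\Phi^\dagger)R$. Take $y\sim N(0,\Pi/L)$ and $\beta=-\Phi^\dagger Ry$. The solutions of $W\Phi=D$ are the matrices $D\Phi^\dagger+W'(I-\Phi\Phi^\dagger)$, and minimizing $\|WR\|_F$ over $W'$ gives $\rho=\|D\Phi^\dagger R\Pi\|_F$. This proves (b). Property (a) is clear, and (c) holds because $f=0$.

Now set $\omega=Z^{1/2}y$, so that $\mathbb E\|C_j\omega\|^2\le c_j^2/L$. By diagonalization and Jensen's inequality, a nonzero centered Gaussian vector $v$ satisfies $\mathbb E\exp(\|v\|^2/(4\mathbb E\|v\|^2))\le\sqrt2$. Hence the event $\Omega$ that $\|C_j\omega\|\le c_j/3$ for all $j$ satisfies

$$\mathbb P(\Omega^c)\le8m^2e^{-L/36}.\tag{21}$$

We next use the theorem of Wells [20]; see also [13]. For $\gamma>0$, values $\alpha_i$ and gradients $g_i$ at points $x_i$ are interpolated by a function on $\mathbb R^n$ with $\gamma$-Lipschitz gradient provided that, for all $i$ and $j$,

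$$\alpha_j-\alpha_i-\tfrac12(g_i+g_j)^T(x_j-x_i)+\frac{\|g_j-g_i\|^2}{4\gamma}\le\frac\gamma4\|x_j-x_i\|^2.$$

On $\Omega$, the constraints for $(i,j)$ and $(j,i)$ bound the left-hand side by $(\frac16+\frac1{36})\gamma\|x_j-x_i\|^2$. Such an interpolant therefore exists for the indices $0,\dots,m$. If $\gamma=0$, the zero function serves. Adding the affine function with coefficients $\beta$ gives an $f_s$ for which the data satisfy Assumption 2.1.

Let $\hat T$ be a method with worst-case error $\mathcal E$. The preceding paragraph shows that $\mathbb E[\mathbf 1_\Omega\|\hat T-T\|^2]\le\mathcal E^2$.

Let $\mathcal P$ be the projection onto the centered ball of radius $K\varsigma$. Then

$$\|\mathcal P\hat T-\mathcal PT\|\le\min\{\|\hat T-T\|,2K\varsigma\},\qquad\|\mathcal PT-T\|\le\frac{\|T\|^2}{4K\varsigma}.$$

Since $\mathbb E\|T\|^4\le3\varsigma^4$, property (c) applied to $\mathcal P\hat T$ gives

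$$c_*\varsigma\le\mathcal E+2K\varsigma\sqrt{\mathbb P(\Omega^c)}+\frac{\sqrt3\,\varsigma}{4K}.$$

Take $K=2/c_*$, which makes the last term at most $c_*\varsigma/4$. By (21), a sufficiently large absolute constant $C$ does the same for the middle term. Thus $\mathcal E\ge c_*\rho/(2\sqrt L)$. Taking the supremum over $X$ completes the proof. □

### A.4 Proof of parts 2 and 3 of Theorem 2.3

For part 2, obtain $\hat c$ and $\hat g$ from the upper bound in (12), with errors arbitrarily close to $\rho_0$ and $\rho_1$ or smaller. On $\mathcal B_0$, Taylor's theorem gives

$$|e^q(x)|\le|\hat c-f_s(x_0)|+\Delta\|\hat g-\nabla f_s(x_0)\|+\tfrac12(\gamma+\Gamma)\Delta^2,$$

$$\|e^g(x)\|\le\|\hat g-\nabla f_s(x_0)\|+(\gamma+\Gamma)\Delta.$$

Taking root mean squares proves (13) and (14).

For part 3, let $\mathcal E^q$ and $\mathcal E^g$ be the worst-case left-hand sides of (13) and (14) for a given method. Evaluating at $x_0$ and using (12) bounds them below by $c_0\rho_0/\sqrt{\log2m}$ and $c_0\rho_1/\sqrt{\log2m}$, respectively.

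Next take $f_s=\frac\gamma2t|t|$, where $t$ is the first coordinate of $x-x_0$, and restrict to that axis. For any quadratic, comparing derivatives at $t=0,\pm\Delta$ gives $\mathcal E^g\ge\gamma\Delta/2$. Comparing odd parts at $t=\Delta/2$ and $t=\Delta$ gives $\mathcal E^q\ge\gamma\Delta^2/12$.

Finally, central differences are exact for quadratics, so

$$\Delta\|e^g(x_0)\|\le\max_{\mathcal B_0}|e^q|+\tfrac12\gamma\Delta^2.$$

Hence $c_0\Delta\rho_1/\sqrt{\log2m}\le7\mathcal E^q$. Combining these inequalities and decreasing $c_0$ proves part 3. □
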